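# The Number of Sinks Needed to Approximate a Concave Cost Network with Fixed Numbers of Sources and Nonlinear Arc Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an uncapacitated network with fixed numbers $h$ of sources and $k$ of nonlinear arcs, in which the finite linear distances from the sources and nonlinear arcs to the sinks lie in $[1,D]$, $D\ge2$. We ask how many sinks a network with the same $h,k$ needs in order to reproduce the optimal value within a factor $1\pm\varepsilon$ for all supplies and all nondecreasing concave costs. For small $\varepsilon$, the worst case is $\Theta(\varepsilon^{-1+1/(h+k)}\log D)$. The lower bound allows arbitrary topology, and the upper bound is attained by changing only the demands of the reduced network. If the supplies are prescribed and all finite lengths in the reduced network are bounded by a constant, the worst case is $\varepsilon^{-1+1/(k+1)}$ up to logarithmic factors, for every fixed $h$.

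**Key words:** Minimum concave cost network flow, reduced network, demand aggregation, lower bound, coreset, discrepancy.

## 1. Introduction

Let $G$ be a directed network without capacities, having $h\ge1$ sources and $m$ sinks. Sink $j$ has demand $b_j>0$, and $s=\sum_j b_j$. There are $k\ge1$ *black* arcs, whose costs $g=(g_1,\dots,g_k)$ are concave and nondecreasing with $g_i(0)=0$. The other arcs are *white*. Each has a nonnegative cost per unit of flow, called its *length*. A *supply vector* is a vector $\sigma\in R^h_+$ with sum $s$. Zero supplies and linear $g_i$ are allowed. The problem is

$FP(h;k)$: Given $\sigma$ and $g$, find a cheapest flow in $G$ that meets the supplies and demands.

Its value is denoted by $\mathrm{opt}(G;\sigma,g)$, and is $+\infty$ if there is no such flow.

Tuy, Ghannadan, Migdalas and Värbrand [12] proved that $FP(h;k)$ is strongly polynomially solvable for fixed $h,k$. They begin by replacing $G$ with a *reduced network* $G^*$ on $h+2k+m$ nodes, which has the same optimal value for every $\sigma$ and $g$. The only quantity that can still grow is the number $m$ of sinks. This paper determines how much further the reduction can be carried.

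Let $F_1,\dots,F_k$ be the heads of the black arcs and $F_{k+1},\dots,F_{k+h}$ the sources. Let $c_{ij}$ be the length of a shortest white path from $F_i$ to sink $j$. We say that $G$ has *spread* $D$ if every finite $c_{ij}$ lies in $[1,D]$. A network $G'$ with the same $h,k,s$ is *$\varepsilon$-equivalent* to $G$ if

$$(1-\varepsilon)\,\mathrm{opt}(G;\sigma,g)\le \mathrm{opt}(G';\sigma,g)\le(1+\varepsilon)\,\mathrm{opt}(G;\sigma,g)\tag{1}$$

for all $\sigma$ and $g$. The graph, lengths and demands of $G'$ are otherwise arbitrary.

We prove that, for fixed $h,k$, $D\ge2$ and small $\varepsilon$, the number of sinks that $G'$ needs for the worst $G$ of spread $D$ is

$$\Theta\left(\varepsilon^{-(h+k-1)/(h+k)}\log D\right).\tag{2}$$

The lower bound also holds for the number of bits in any encoding of the approximate optimal values. We also treat the case where (1) is required for one prescribed $\sigma$ only. If all finite lengths of $G^*$ are bounded, the exponent then drops to $k/(k+1)$, up to logarithmic factors.

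Reducing the number of demand points is an old subject in transportation and location theory; see Zipkin [13] and the survey [4]. For $h=k=1$, our question amounts to approximating a concave function of one variable by few linear pieces. The order $\varepsilon^{-1/2}\log D$ is familiar there (for the lower bound see [5]), so the new cases of (2) are those with $h+k\ge3$.

Three other lines of work are close.

* Coresets for capacitated clustering [3], [9] preserve transportation costs for all supplies, and [9] does so through the dual function that we use. These sampling results let the supply points move in a metric space. Here the supply points are fixed and no triangle inequality is assumed.
* Discrepancy bounds for boxes (see Phillips [8]), applied to the derivatives of the dual function, give $\varepsilon^{-1}\log^{O(1)}(1/\varepsilon)$ sinks for bounded $D$. This is the best bound for general fixed $h,k$ that we know how to obtain from the literature. Formula (2) improves it by a power of $\varepsilon$.
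* The analogous question for sums of segments is the approximation of zonoids, settled in fixed dimension by [2], [6] and [11]. Our dual functions correspond to sums of parallel simplices, and the exponent is different.

The proofs use four known ideas: the rounding method of Beck and Fiala [1], chaining as in [6] and [11], test functions on empty cells as in Roth [10], and the exchange argument behind proximity theorems for L-convex functions [7].

Section 2 recalls the reduced network and gives a rounding procedure for its demands. Section 3 proves the lower bound. The upper bound is proved for a single scale in Section 4 and in general in Section 5. Section 6 deals with prescribed supplies, and Section 7 concludes.

Throughout,
$$N=h+k,\qquad d=N-1,\qquad \theta=d/N.$$
Norms are maximum norms, logarithms are binary, and implied constants depend only on $h$ and $k$.

## 2. The Reduced Network and Its Demands

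Let $W_1,\dots,W_k$ be the tails of the black arcs, and let $l_{ij}$ be the length of a shortest white path from $F_i$ to $W_j$. The network $G^*$ consists of the black arcs $(W_i,F_i)$, white arcs $(F_i,W_j)$ of length $l_{ij}$, and white arcs of length $c_{ij}$ from $F_i$ to sink $j$. It has the same optimal values as $G$ [12, Proposition 1]. For $b'\in R^m_+$ with sum $s$, let $G^*(b')$ be this network with demands $b'$, after deleting the sinks of demand zero.

Let $Y=\{y\in R^N_+:\sum_i y_i=s\}$. For $y\in Y$, let $C_b(y)$ be the value of the transportation problem with supplies $y$, demands $b$ and costs $c_{ij}$. The demands enter the problem on $G^*$ only through $C_b(y)$, where $y_i$ is the amount that $F_i$ sends directly to the sinks. Hence $G^*(b')$ is $\varepsilon$-equivalent to $G$ whenever

$$(1-\varepsilon)C_b(y)\le C_{b'}(y)\le(1+\varepsilon)C_b(y)\qquad\forall y\in Y.\tag{3}$$

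When the $c_{ij}$ are finite, linear programming duality gives

$$C_b(y)=\max_{v\in R^N}\{\Phi_b(v)-v\cdot y\},\qquad \Phi_b(v)=\sum_j b_j\min_i(v_i+c_{ij}).\tag{4}$$

If $v$ attains the maximum, an optimal plan serves sink $j$ only from indices $i$ that minimize $v_i+c_{ij}$.

A *test* is a pair $(f,\tau)$ with $f:\{1,\dots,m\}\to R_+$ and a *tolerance* $\tau\ge0$. A vector $b'$ *passes* it if
$$\Big|\sum_j(b'_j-b_j)f(j)\Big|\le\tau.$$
Its *weight* is $\min\{1,\sum_jb_jf(j)/\tau\}$. A test with $\tau=0$ is called *exact* and has weight 1.

PROPOSITION 1. *For every finite family of tests of total weight $w$, some $b'\ge0$ with at most $2w+2$ nonzero components passes all of them.*

*Proof.* We adapt the argument of [1]. Let $e$ be the number of tests of weight 1. Call the others *light*, and scale them to have $\tau=1$. Let $\kappa_j$ be the sum of $f(j)$ over the light tests, so that $\sum_j\kappa_jb_j=w-e$. Put $\bar x_j=1/(2\kappa_j)$, with the conventions $1/0=\infty$ and $0\cdot\infty=0$.

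Start from $x=b$. An index $j$ is *floating* if $0<x_j<\bar x_j$. A light test is *active* if the sum of $f(j)\bar x_j$ over the floating $j$ exceeds 1. If $n$ indices are floating, at most $n/2$ tests are active.

Suppose that $n>2(e+1)$. Then $e+1+n/2<n$, so there is a vector $z\ne0$, supported on the floating indices, that is orthogonal to $\kappa$, to the tests of weight 1 and to the active tests. We may assume that $z$ has a negative component. Move $x$ along $z$ until an index stops floating. Repeat until $n\le2(e+1)$, and let $b'$ be the final vector.

The tests of weight 1 incur no error. A light test incurs none while it is active. Once it is inactive, each floating $x_j$ can change by at most $\bar x_j$, so its final error is at most 1.

A nonzero component that is not floating has $\kappa_jb'_j\ge1/2$. Since $\sum_j\kappa_jb'_j=w-e$, there are at most $2(w-e)$ of these. Adding the floating components gives the bound. □

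*Remark.* In upper bounds we may assume that all lengths are finite. For each $S\subset\{1,\dots,N\}$, impose the exact test given by the indicator of the sinks with $\{i:c_{ij}<\infty\}=S$. These $2^N$ tests will always be included. They ensure that $b'$ has sum $s$, and that the same $y$ are feasible for $b$ and $b'$.

Now replace every infinite length by $ND+1$. This does not change the value of a feasible transportation problem with $N$ supply points and finite lengths in $[0,D]$. Indeed, compare a plan that uses a replaced arc with a plan that uses none. Their difference contains a simple alternating cycle that lowers the flow on that arc and raises it on at most $N$ arcs, each of length at most $D$. So the first plan is not optimal.

## 3. The Lower Bound

Call $f:R^d\to R$ a *path function* if it is the minimum of affine functions with distinct gradients in $\{0,1\}^d$. Any two of these affine functions agree on a hyperplane, which we call a *wall*. A *vertex* is a point that is the only common point of some $d$ walls. A path function has at most $4^{d^2}$ vertices. The function

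$$f(x)=\text{const}+\min\{0,x_1-a_1,\dots,x_d-a_d\}\tag{5}$$

has the single vertex $a$.

We first construct a linear functional that detects vertices.

PROPOSITION 2. *There are $R>0$, a finite set $Z_0\subset[-R,R]^d$ and real coefficients $\omega_z$, depending only on $d$, such that the functionals*
$$L_{a,\delta}f=\sum_{z\in Z_0}\omega_zf(a+\delta z)\qquad(a\in R^d,\ \delta>0)$$
*have the following properties:*

(i) *$L_{a,\delta}f=\delta$ for the function* (5);

(ii) *$L_{a,\delta}f=0$ for every path function with no vertex in $a+\delta[-R,R]^d$.*

*Proof.* Write $\Delta_zf(x)=f(x+z)-f(x)$. Let $Z$ be a finite set of nonzero vectors containing $e_1,\dots,e_d$ and $-\mathbf 1=(-1,\dots,-1)$. For every proper subspace spanned by vectors from $\{0,\pm1\}^d$, let $Z$ also contain a vector orthogonal to it. Put
$$Q=\prod_{z\in Z}\Delta_z,\qquad f_0(x)=\min\{0,x_1,\dots,x_d\}.$$

We claim that $Qf_0$ is not identically zero. On $R^N$ we have
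$$\min_i x_i=\int_{-\infty}^{\infty}\Big(\prod_i 1[x_i>t]-1[t<0]\Big)dt.$$
Applying $\Delta_{e_1}\cdots\Delta_{e_N}$ to this function gives the length of $\bigcap_{i\le N}[x_i,x_i+1)$. Since $f_0(x-\mathbf 1)=\min\{x_1,\dots,x_d,1\}-1$, the function $\Delta_{e_1}\cdots\Delta_{e_d}\Delta_{-\mathbf 1}f_0$ equals that length with $x_N=0$. It is therefore nonzero and has compact support. Each further $\Delta_z$ preserves both properties, because a periodic function with compact support vanishes. This proves the claim.

Choose $x^0$ with $Qf_0(x^0)\neq0$. Define $L_{a,\delta}f$ by applying $Q$ to $x\mapsto f(a+\delta x)$, evaluating at $x^0$, and dividing by $Qf_0(x^0)$. Then (i) follows from the positive homogeneity of $f_0$.

The evaluation points lie in a cube $B=a+\delta[-R_0,R_0]^d$, where $R_0$ depends only on $d$. Consider the walls of $f$ that meet $B$. Their normals lie in $\{0,\pm1\}^d$. If these normals span $R^d$, Cramer's rule gives a vertex within distance $R\delta$ of $a$, for a suitable constant $R\ge R_0$.

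Under the hypothesis of (ii), therefore, some $z\in Z$ is parallel to all walls meeting $B$. If two of the affine functions each attain the minimum somewhere in $B$, their wall meets $B$, so they have the same slope along $z$. Hence $f(x+\delta z)-f(x)$ is constant as long as both points lie in $B$. Any other factor of $Q$ annihilates this constant. □

THEOREM 1. *For all $h,k\ge1$ there is $\varepsilon_0>0$ with the following property. For $0<\varepsilon\le\varepsilon_0$ and $D\ge2$, there is a network $G$ of spread $D$ such that every $\varepsilon$-equivalent network has $\Omega(\varepsilon^{-\theta}\log D)$ sinks.*

*Proof.* For $x\in R^d_+$, give black arc $i$ the cost $g_i(t)=x_it$. For any network $H$ with $h$ sources and $k$ black arcs, put
$$\Psi_H(x)=\min_\sigma\Big\{\mathrm{opt}(H;\sigma,g)+\sum_{q=1}^{h-1}x_{k+q}\sigma_q\Big\}.$$
In this minimum each sink is served along a cheapest simple path from a source, the price of the source included. So $\Psi_H$, if finite, is a linear combination of path functions, one for each sink of $H$. If $G'$ is $\varepsilon$-equivalent to $G$, then

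$$|\Psi_{G'}(x)-\Psi_G(x)|\le\varepsilon\Psi_G(x)\qquad\forall x\in R^d_+.\tag{6}$$

We now construct $G$. Let $\bar\omega=\sum_z|\omega_z|$, and let $n$ be the largest integer with

$$n^N<1/(120R\bar\omega\varepsilon).\tag{7}$$

For small $\varepsilon$ we have $n\ge2$ and $n=\Theta(\varepsilon^{-1/N})$. The *scales* are the numbers $T=\frac12,2,8,32,\dots$ with $1+2T\le D$. There are $\Theta(\log D)$ of them.

Join the source $F_N$ to every tail $W_i$ by a white arc of length zero. For each scale $T$ and each point
$$a\in\{T,\ T+T/n,\ \dots,\ T+(n-1)T/n\}^d,$$
create a sink of demand $T^{-1/2}n^{-d}$. Join $F_N$ to it by an arc of length $1+\|a\|$, and join $F_i$, $i\le d$, to it by an arc of length $1+\|a\|-a_i$. The network has spread $D$, and the path function of this sink is (5) with constant $1+\|a\|$.

Let $x\ge0$ and $\|x\|\le3T$. The path function of a sink of scale $T'$ is at most $1+\min\{2T',\|x\|\}\le5\min\{T,T'\}$ at $x$. Hence

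$$\Psi_G(x)\le5\sum_{T'}(T')^{-1/2}\min\{T,T'\}\le15\sqrt T.\tag{8}$$

For a sink $a$ of scale $T$, put $\delta=T/(4Rn)$ and $B_a=a+\delta[-R,R]^d$. This cube lies in $[3T/4,9T/4]^d$, and the cubes of different sinks are disjoint. Proposition 2 gives
$$L_{a,\delta}\Psi_G=T^{-1/2}n^{-d}\delta=\frac{\sqrt T}{4Rn^N}.$$
On the other hand, (6) and (8) give
$$|L_{a,\delta}(\Psi_{G'}-\Psi_G)|\le15\bar\omega\varepsilon\sqrt T.$$
By (7), $L_{a,\delta}\Psi_{G'}\ne0$. So the path function of some sink of $G'$ has a vertex in $B_a$.

There are $\Theta(n^d\log D)$ disjoint cubes, and one sink of $G'$ accounts for at most $4^{d^2}$ of them. □

*Remarks.* (i) The same bound holds for the number of bits in an arbitrary encoding. Pair off the sinks of each scale, leaving at most one over. In every pair, delete one sink and double the demand of the other. This gives $2^{\Omega(n^d\log D)}$ networks with the same total demand, each satisfying (8) with 30 in place of 15.

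For any two of them, some $L_{a,\delta}\Psi$ differs by $\sqrt T/(2Rn^N)>60\bar\omega\varepsilon\sqrt T$. No single function can therefore approximate the optimal values of both within $1\pm\varepsilon$. So some network requires $\Omega(\varepsilon^{-\theta}\log D)$ bits.

(ii) For $h\ge2$, formula (2) fails if $c_{ij}=0$ is allowed. Take sinks $j=0,\dots,n$ of demand $\varepsilon^{-j}$, at distance $c_j=(1+10\varepsilon)^j\le D$ from one source and at distance 0 from another. Give these sources the supplies $y$ and $s-y$, and let $g=0$. At $y_j=\sum_{i\le j}\varepsilon^{-i}$, the optimal cost divided by $y_j$ lies in $[(1-\varepsilon)c_j,c_j]$.

In an $\varepsilon$-equivalent network with $M$ sinks, the cost is a nonnegative convex function of $y$ that vanishes at 0 and has at most $M$ linear pieces. Suppose a piece $Ay-B$ contains $y_j,y_{j+1},y_{j+2}$. Then $0\le B\le Ay_j\le\varepsilon Ay_{j+1}$, which gives $(1-\varepsilon)^3c_{j+2}\le(1+\varepsilon)c_{j+1}$. This is false for small $\varepsilon$. Hence $M=\Omega(\varepsilon^{-1}\log D)$.

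## 4. Reduction for the Case of a Single Scale

We turn to the upper bound, beginning with an additive estimate.

PROPOSITION 3. *Let $J$ be a set of sinks of total demand $\beta>0$, and let $a_{ij}\in[0,U]$ for $i\le N$, $j\in J$. Let $\tau>0$ and $X=\beta U/\tau$. There are $O(1+X^d)$ tests, of total weight $O(X^\theta)$, such that every $b'\ge0$ passing them satisfies*
$$\Big|\sum_{j\in J}(b'_j-b_j)\min_i(v_i+a_{ij})\Big|=O(\tau)\qquad\forall v\in[0,U]^N.$$

*Proof.* By scaling and continuity, assume $U=1$ and $v\in[0,1)^N$. All test functions will vanish outside $J$. Put $\varphi_j(v)=\min_i(v_i+a_{ij})$. Let $v^p$ be $v$ with its coordinates rounded down to multiples of $2^{-p}$, and let $p^*\ge0$ be the least integer with $2^{p^*}\ge X$. Then

$$\varphi_j(v)=\varphi_j(0)+\sum_{p=1}^{p^*}\big[\varphi_j(v^p)-\varphi_j(v^{p-1})\big]+\big[\varphi_j(v)-\varphi_j(v^{p^*})\big].\tag{9}$$

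Test the functions $\varphi_j(0)$ and $1$ with tolerance $\tau$. Each test has weight at most $\min\{1,X\}\le X^\theta$. The first term of (9) then contributes an error of at most $\tau$, and the last at most $2^{-p^*}(2\beta+\tau)\le3\tau$.

Fix $p\in\{1,\dots,p^*\}$ and let $\delta=2^{-p}$. We pass from $v^{p-1}$ to $v^p$ in at most $N$ steps of the form $w\to w+\delta e_i$, where the coordinates of $w$ are multiples of $\delta$ in $[0,1)$. For such a step,

$$\varphi_j(w+\delta e_i)-\varphi_j(w)=\int_0^\delta 1\big[a_{qj}-a_{ij}-t>w_i-w_q\ \ \forall q\ne i\big]\,dt.\tag{10}$$

For $B\subset(-2,2]^d$, define
$$f_{p,i,B}(j)=\int_0^\delta1\big[(a_{qj}-a_{ij}-t)_{q\ne i}\in B\big]\,dt.$$
This is additive in $B$, and it equals $\delta$ for $B=(-2,2]^d$. The quantity (10) is its value for $B=\prod_{q\ne i}(w_i-w_q,2]$.

For $\nu\in\{0,\dots,p+1\}^d$, a *box of shape $\nu$* is a product of intervals $(n_q2^{\nu_q}\delta,(n_q+1)2^{\nu_q}\delta]\subset(-2,2]$ with integer $n_q$. Write $|\nu|=\sum_q\nu_q$. The boxes of shape $\nu$ partition $(-2,2]^d$, and there are $2^{d(p+2)-|\nu|}$ of them. By binary expansion of the side lengths, $\prod_{q\ne i}(w_i-w_q,2]$ is a disjoint union of boxes, at most one of each shape.

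Define the real number $\ell$ by $2^{N\ell}=X$, and let $\alpha=1/(4d)$. For all $p$ and $i$, and every box $B$ of shape $\nu$, test $f_{p,i,B}$ with tolerance
$$\tau\,2^{-\alpha(|p-\ell|+|\nu|)}.$$
The middle terms of (9) then contribute an error of at most
$$N\tau\sum_{p,\nu}2^{-\alpha(|p-\ell|+|\nu|)}=O(\tau).$$
The number of tests is $O(2^{dp^*})=O(1+X^d)$.

It remains to bound their weight. For fixed $p,i,\nu$, the total weight is at most the number of boxes. It is also at most $\beta\delta$ divided by the tolerance. With $z=p-\ell$ and $2^{d\ell}=X^\theta$, it is thus at most

$$4^dX^\theta\min\big\{2^{dz-|\nu|},\ 2^{-z+\alpha(|z|+|\nu|)}\big\}.\tag{11}$$

The first entry of the minimum has a bounded sum over all $\nu$ and all $p$ with $z\le0$. For $z>0$, use $\min\{A,B\}\le A^\alpha B^{1-\alpha}$. The resulting exponent of 2 is
$$\big(\alpha d-(1-\alpha)^2\big)z-\alpha^2|\nu|\le-\tfrac5{16}z-\alpha^2|\nu|,$$
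so this sum is bounded too. Hence the quantities (11) add up to $O(X^\theta)$. □

## 5. Algorithm for General Spread

Applied directly, Proposition 3 would give a power of $D$ in the number of sinks. To obtain $\log D$, we treat separately each order of magnitude of the transportation cost and locate the dual solutions that can occur there. By the Remark in Section 2, we assume that all $c_{ij}$ lie in $[1,D]$.

Let $\rho_0=\sum_jb_j\min_ic_{ij}\ge s$. The *levels* are the numbers $\rho=2^p\rho_0$, $p=0,\dots,\lceil\log D\rceil$. The following construction is made for every level $\rho$ and each of the $N!$ orderings of the indices $i$. We describe it for the ordering $1,\dots,N$.

Put $a_{ij}=\min\{c_{1j},\dots,c_{ij}\}$. Then $a_{1j}\ge\dots\ge a_{Nj}$, and
$$\min_i(v_i+c_{ij})=\min_i(v_i+a_{ij})\qquad\text{if }v_1\le\dots\le v_N.$$

For $i<q$, let $\Gamma_{iq}$ be the least $\gamma$ such that
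$$\sum_{j:\,a_{ij}\le\gamma}b_ja_{q-1,j}>\rho,$$
and let $\Gamma_{iq}=+\infty$ if there is no such $\gamma$. In both cases

$$\sum_{j:\,a_{ij}<\Gamma_{iq}}b_ja_{q-1,j}\le\rho.\tag{12}$$

Define
$$K_\rho=\{v\in R^N:0\le v_q-v_i\le\Gamma_{iq}\ \ \forall i<q\}.$$
For each finite $\Gamma_{iq}$, impose the exact test

$$f(j)=a_{q-1,j}\,1[a_{ij}\le\Gamma_{iq}].\tag{13}$$

PROPOSITION 4. *Let $b'\ge0$ have sum $s$ and pass the tests* (13), *and let $C_{b'}(y)\le\rho$. If $v$ attains the maximum in* (4) *for $b'$ and $v_1\le\dots\le v_N$, then $v\in K_\rho$. In particular, this holds for $b'=b$.*

*Proof.* Suppose that $v_q-v_i>\Gamma_{iq}$ for some $i<q$. A sink with $a_{ij}\le\Gamma_{iq}$ has $v_i+a_{ij}<v_q$. An optimal plan therefore serves it only from indices smaller than $q$, at a cost of at least $a_{q-1,j}$ per unit. By (13) and the definition of $\Gamma_{iq}$, these sinks alone cost more than $\rho$, a contradiction. □

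PROPOSITION 5. *Let $0<\varepsilon\le1$. There are tests of total weight $O(\varepsilon^{-\theta}\log D)$ such that every $b'\ge0$ passing them satisfies*
$$|\Phi_{b'}(v)-\Phi_b(v)|=O(\varepsilon\rho)$$
*for every level $\rho$ and every $v\in K_\rho$.*

*Proof.* Fix a level $\rho$. We first show that on $K_\rho$ each sink varies only at a scale $P_j$, where $\sum_jb_jP_j=O(\rho)$.

Let $r=r(j)$ be the least $r<N$ such that $a_{ij}<\Gamma_{i,r+1}$ for some $i\le r$. If there is none, let $r(j)=N$. By (12) and $\sum_jb_ja_{Nj}=\rho_0\le\rho$,
$$\sum_jb_ja_{r(j),j}\le N^2\rho.$$

Put $\gamma_q=\Gamma_{q,q+1}$ for $q<N$, and $\gamma_N=\infty$. Let $t=t(j)$ be the least $t\ge r$ with $a_{tj}<\gamma_t/2$, and set
$$P_j=\max\{\gamma_r/2,\dots,\gamma_{t-1}/2,\ a_{tj}\}.$$
For $r\le q<t$ we have $\gamma_q/2\le a_{qj}\le a_{rj}$. Thus $P_j\le a_{rj}$, and

$$\sum_jb_jP_j\le N^2\rho.\tag{14}$$

Let $o_i=\Gamma_{ir}$ for $i<r$, and $o_i=0$ for $i\ge r$. For $v\in K_\rho$, put
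$$\tilde a_{ij}=a_{ij}-o_i,\qquad \tilde v_i=v_i-v_r+o_i.$$
The minimality of $r$ shows that $o_i$ is finite and $\tilde a_{ij}\ge0$. The definition of $K_\rho$ gives $\tilde v_i\ge0$. Moreover,

$$\min_i(v_i+c_{ij})=v_r+\min_i(\tilde v_i+\tilde a_{ij}),\tag{15}$$

and the last minimum is at most
$$v_t-v_r+a_{tj}\le\gamma_r+\dots+\gamma_{t-1}+a_{tj}\le2NP_j.$$
So that minimum does not change if all $\tilde v_i$ and $\tilde a_{ij}$ are truncated at some $U\ge2NP_j$.

For each $r$, impose the exact test given by the indicator of $\{j:r(j)=r\}$. The terms $v_r$ in (15) then cause no error. The vector $\tilde v$ is the same for all sinks with the same $r$. Hence Proposition 3 applies to any group of sinks with a common $r$ and a common bound $U\ge2NP_j$. We partition the sinks into groups of two kinds.

*First kind.* The sinks for which $P_j$ is one of the numbers $\gamma_q/2$ are grouped by $r(j)$ and $P_j$. There are at most $N^2$ such groups. Take $U=2NP_j$ and $\tau=\varepsilon\rho$. By (14), each group has $\beta U=O(\rho)$, so its tests have weight $O(\varepsilon^{-\theta})$. The error is $O(\varepsilon\rho)$, and the weight over all levels is $O(\varepsilon^{-\theta}\log D)$.

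*Second kind.* Every other sink has $P_j=a_{tj}<\gamma_t/2$. Group these by $(r,t,T)$, where $T\in[1,D]$ is the power of two with $T\le a_{tj}<2T$. Take $U=4NT$. Summing over all sinks of the network, define
$$B(t,T)=\sum_{j:\,T\le a_{tj}<2T}b_ja_{tj},\qquad A(t,T)=\sum_{j:\,a_{tj}<2T}b_ja_{tj}.$$
These numbers do not depend on the level.

If the group $(r,t,T)$ is nonempty, then $2T<\gamma_t$, and consequently

$$A(t,T)\le\rho.\tag{16}$$

For $t<N$ this follows from (12) with $(i,q)=(t,t+1)$, and for $t=N$ from $\rho_0\le\rho$. Give the group the tolerance
$$\tau=\varepsilon B(t,T)\sqrt{\rho/A(t,T)}.$$

Since $B(t,T)=A(t,T)-A(t,T/2)$, we have
$$\frac{B(t,T)}{\sqrt{A(t,T)}}\le2\left(\sqrt{A(t,T)}-\sqrt{A(t,T/2)}\right).$$
By (16), the tolerances for fixed $r$ and $t$ add up to at most $2\varepsilon\rho$. The error at this level is again $O(\varepsilon\rho)$.

Finally, the group has $\beta U\le4NB(t,T)$, so its tests have weight
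$$O\left(\varepsilon^{-\theta}\big(A(t,T)/\rho\big)^{\theta/2}\right).$$
Fix $(r,t,T)$ and sum over the levels satisfying (16). The series is geometric, with sum $O(\varepsilon^{-\theta})$. There are $O(\log D)$ triples $(r,t,T)$, and the exact tests add a weight of only $O(\log D)$. □

ALGORITHM 1.

(1) Construct $G^*$ and remove its infinite lengths $c_{ij}$ as in Section 2.

(2) For every ordering, form the tests (13) at all levels and the tests of Proposition 5, with $\varepsilon$ replaced by a sufficiently small constant multiple of itself.

(3) Compute $b'$ by Proposition 1 and return $G^*(b')$, with its original lengths.

THEOREM 2. *Fix $h,k$, and let $D\ge2$ and $0<\varepsilon\le1/2$. For every network of spread $D$, Algorithm 1 returns an $\varepsilon$-equivalent network with $O(\varepsilon^{-\theta}\log D)$ sinks. Once $G^*$ is known, it uses a number of arithmetic operations, comparisons and root extractions that is polynomial in $m$, $1/\varepsilon$ and $\log D$.*

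*Proof.* The number of sinks follows from Propositions 1 and 5. Let $\varepsilon'$ be the accuracy used in Step 2. Take $y\in Y$ and put $\mu=\max\{C_b(y),C_{b'}(y)\}$. Since $\rho_0\le\mu\le sD$, some level satisfies $\mu\le\rho\le2\mu$.

Let $v$ attain the maximum in (4) for $b$. By Proposition 4, it lies in the set $K_\rho$ of an ordering that sorts $v$. Therefore
$$C_{b'}(y)\ge\Phi_{b'}(v)-v\cdot y\ge C_b(y)-O(\varepsilon'\rho).$$
Proposition 4 also applies to a maximizer for $b'$, so the same inequality holds with $b$ and $b'$ exchanged. Thus $|C_b(y)-C_{b'}(y)|=O(\varepsilon'\mu)$, which implies (3) when $\varepsilon'/\varepsilon$ is a small enough constant.

Proposition 3 is applied to $O(\log^2D)$ groups, each with $X=O(1/\varepsilon)$. There are therefore $O(\varepsilon^{-d}\log^2D)$ tests, all given explicitly. The procedure of Proposition 1 solves at most $m$ linear systems. □

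Theorems 1 and 2 together prove (2).

*Remark.* Solutions can be carried back to $G$. Take an optimal flow in $G^*(b')$, keep its values on the arcs that do not enter sinks, and solve the transportation problem with the same $y$ and the true demands. By (3), the resulting flow is within a factor $(1+\varepsilon)/(1-\varepsilon)$ of optimal.

## 6. The Case of Prescribed Supplies

The exponent in (2) depends on $h$ because the supplies may vary. For a prescribed supply vector, only a $k$-parameter family of dual solutions matters.

THEOREM 3. *Fix $h,k$, and let $D\ge2$ and $0<\varepsilon\le1/2$. Let $G$ have spread $D$, let every finite $l_{ij}$ be at most $D$, and let $\sigma$ be a supply vector. Then some network $G^*(b')$ with*
$$O\left((D/\varepsilon)^{k/(k+1)}\log^{2d}(D/\varepsilon)\right)$$
*sinks satisfies* (1) *for this $\sigma$ and all $g$. For small $\varepsilon$, there are such $G$ and $\sigma$ for which every network satisfying* (1) *for this $\sigma$ and all $g$ has $\Omega(\varepsilon^{-k/(k+1)}\log D)$ sinks.*

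The proof needs some preparation. For $u\in R^k_+$, let $\psi_b(u)$ be the least cost on the white arcs when the black arcs carry $u$. This is the value of a transportation problem with the $N$ supply points $F_i$, and $\psi_b(u)\ge s$. It suffices to find $b'$ with the same feasible $u$ and

$$|\psi_{b'}(u)-\psi_b(u)|=O(\varepsilon s).\tag{17}$$

The Remark in Section 2 applies to this transportation problem, so we may make all $c_{ij}$ and $l_{ij}$ finite. We also round the $c_{ij}$ up to multiples of $\varepsilon$, which changes $\psi_b$ and $\psi_{b'}$ by at most $\varepsilon s$. After enlarging $D$ by a constant factor, all lengths lie in $[0,D]$.

In the dual problem, write the potential of $F_i$ as $v_i$ and that of $W_j$ as $v_j-\lambda_j$. Put
$$\Theta_b(v)=\Phi_b(v)-\sum_q\sigma_qv_{k+q},\qquad V(\lambda)=\{v:v_j-v_i\le l_{ij}+\lambda_j\ \ \forall i\le N,\ j\le k\}.$$
Then

$$\psi_b(u)=\max_{\lambda\in\Lambda}\{\chi_b(\lambda)-\lambda\cdot u\},\qquad\chi_b(\lambda)=\max_{v\in V(\lambda)}\Theta_b(v),\tag{18}$$

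where $\Lambda=\{\lambda:\|\lambda\|\le2ND,\ V(\lambda)\ne\emptyset\}$. The bound on $\lambda$ loses nothing, because a basic dual solution is determined by a spanning tree whose paths have at most $2N$ arcs. Note that $\Lambda$ does not depend on $b$.

PROPOSITION 6. *Let $b\ge0$ have sum $s$, and let $\lambda,\lambda^0\in\Lambda$ with $\|\lambda-\lambda^0\|\le\eta$. If $v^0$ maximizes $\Theta_b$ on $V(\lambda^0)$, then some maximizer $v$ on $V(\lambda)$ satisfies $\|v-v^0\|\le N\eta$.*

*Proof.* This is an exchange argument of the kind used in [7]. Choose a maximizer $v$ for which $\max_i(v_i-v^0_i)-\min_i(v_i-v^0_i)$ is least. Suppose that two consecutive values among the $v_i-v^0_i$ differ by more than $\eta$, and let $S$ be the set of indices above this gap.

If $i\in S$ and $j\notin S$, $j\le k$, then
$$v_j-v_i<v^0_j-v^0_i-\eta\le l_{ij}+\lambda_j.$$
Hence $v-t1_S\in V(\lambda)$ for small $t>0$. Symmetrically, $v^0+t1_S\in V(\lambda^0)$.

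For a given sink $j$, let $A$ and $B$ be the minima of $v_i+c_{ij}$ over $i\in S$ and over $i\notin S$. Define $A^0,B^0$ likewise from $v^0$. The sink contributes $b_j(B+\min\{0,A-B\})$ to $\Phi_b(v)$, and $A-B\ge A^0-B^0+t$ for small $t$. The concavity of $\min\{0,\cdot\}$ gives
$$\Theta_b(v-t1_S)+\Theta_b(v^0+t1_S)\ge\Theta_b(v)+\Theta_b(v^0).$$
So $v-t1_S$ is also a maximizer, contrary to the choice of $v$.

All gaps are therefore at most $\eta$. Adding a constant to all coordinates of $v$ changes neither $\Theta_b$ nor feasibility, and the claim follows. □

*Proof of Theorem 3.* Put
$$X=D/\varepsilon,\qquad\eta=DX^{-1/(k+1)},\qquad\zeta=\varepsilon s/\eta=sX^{-k/(k+1)}.$$
Choose $O(X^{k/(k+1)})$ points $\lambda^0\in\Lambda$ such that every point of $\Lambda$ is within $\eta$ of one of them. For each, choose a maximizer $v^0$ of $\Theta_b$ on $V(\lambda^0)$. We control $E=\Phi_{b'}-\Phi_b$ by two families of tests.

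For each $v^0$, test $\min_i(v^0_i+c_{ij})$ exactly. For each set $S$, also test exactly the indicator of the sinks for which this minimum is attained precisely on $S$. Near $v^0$, such a sink has
$$\min_i(v_i+c_{ij})=\min_i(v^0_i+c_{ij})+\min_{i\in S}(v_i-v^0_i).$$
So $E$ vanishes in a neighbourhood of $v^0$. By concavity, $v^0$ also maximizes $\Theta_{b'}$ on $V(\lambda^0)$. These tests have total weight $O(X^{k/(k+1)})$.

Outside finitely many hyperplanes,
$$\frac{\partial E}{\partial v_i}=\sum_j(b'_j-b_j)\,1\big[c_{qj}-c_{ij}>v_i-v_q\ \ \forall q\ne i\big].$$
The points $((c_{qj}-c_{ij})/\varepsilon)_{q\ne i}$ lie in an integer grid of side $O(X)$. As in Section 4, an orthant of this grid is a disjoint union of dyadic boxes, at most one for each of $O(\log^dX)$ shapes. For every $i$, test the indicator of every box with tolerance $\zeta/\log^dX$. Each shape has weight at most $(s/\zeta)\log^dX$, so the total weight is $O(X^{k/(k+1)}\log^{2d}X)$. These tests make $E$ Lipschitz with constant $O(\zeta)$.

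Take $b'$ from Proposition 1, and let $\lambda\in\Lambda$. By Proposition 6, both $\Theta_b$ and $\Theta_{b'}$ have maximizers on $V(\lambda)$ within $N\eta$ of the same point $v^0$. At these maximizers $|E|=O(\zeta\eta)=O(\varepsilon s)$. Hence $|\chi_{b'}(\lambda)-\chi_b(\lambda)|=O(\varepsilon s)$, and (18) gives (17). Rescaling $\varepsilon$ proves the upper bound.

For the lower bound, take the network of Theorem 1 with one source, and add $h-1$ sources of supply zero. In any competing network these sources act as ordinary nodes, so Theorem 1 applies with $h=1$. □

## 7. Conclusion

For fixed $h,k$ and spread $D$, the reduced network of [12] can be cut down to $O(\varepsilon^{-1+1/(h+k)}\log D)$ sinks while remaining accurate within $1\pm\varepsilon$ for all supplies and costs. For small $\varepsilon$, no choice of graph, lengths or demands improves this order in the worst case. Letting $\varepsilon$ tend to zero in Theorem 1 also gives arbitrarily large networks for which an exact reduction must keep a constant fraction of the number of sinks.

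We have not tried to optimize the constants, which grow rapidly with $h+k$. For prescribed supplies and $h\ge2$, the exponent of $\varepsilon$ is determined when the lengths are bounded, but the logarithmic factors and the dependence on $D$ remain open.
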